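# Momentum Above One: a Sharp Small-Learning-Rate Threshold for the SPI-Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPI-Optimizer of Wang et al. is a momentum method that discards the momentum of a coordinate whenever its sign disagrees with the gradient. Classical momentum needs a coefficient $\alpha<1$, since friction is its only way to lose energy. SPI has a second way, so we ask how far above one its momentum can go. We answer this for exact gradients, sufficiently small learning rates, and the worst case over smooth strongly convex functions of condition number $\kappa$ in all dimensions. As $\kappa\to\infty$, the threshold is
$$\alpha=1+\frac{\sqrt{c_*}+o(1)}{\sqrt\kappa},\qquad c_*=\max_{s>0}\frac{s-1+e^{-s}}{e^s-1},\qquad \sqrt{c_*}\approx0.465 .$$
Between one and the threshold, SPI converges linearly. Above the threshold, it has periodic orbits at arbitrarily small learning rates. In the convergent range the iteration count is independent of the dimension and polylogarithmic in the inverse learning rate $1/r$, whereas every $\alpha\in[0,1]$ needs $\Omega(r^{-1/2})$ iterations. Consequently, given upper bounds on $\kappa$ and on the largest curvature, an unknown diagonal rescaling of the problem costs only a polylogarithmic factor.

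## 1. Introduction

Gradient descent with momentum (MOM) [1] can be read as a proportional-integral controller, with the momentum buffer as its integrator [2]. Wang, Ji, Wang, Wang and Fang [3] trace the oscillation of MOM to the lag of this integrator. Their SPI-Optimizer empties the buffer, one coordinate at a time, as soon as it opposes the current gradient. They use the momentum coefficient $\alpha$ in its usual role as a decay factor. Their convergence proof allows stochastic gradients that vanish at the minimizer, and its parameter condition forces $\alpha<1/(4\kappa^2)$.

Once the integrator can be emptied, it is no longer clear that it has to leak. This leads to our question: *"how much momentum can integral separation absorb?"* For $\alpha>1$, MOM is unstable on every quadratic. SPI instead amplifies each coordinate's step geometrically until that coordinate's gradient changes sign, so every coordinate performs its own search for a step length. These searches are coupled through the loss and end at different times, and the loss need not decrease along the way.

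We show that, with small learning rates, the searches cooperate up to an explicit limit. Our contributions, all for exact gradients and smooth strongly convex losses, are as follows.

- **A sharp threshold.** For large $\kappa$, SPI converges for all small learning rates when $0<\alpha-1\le(\sqrt{c_*}-\epsilon)/\sqrt\kappa$. When $\alpha-1\ge(\sqrt{c_*}+\epsilon)/\sqrt\kappa$, it cycles at arbitrarily small learning rates, on functions that depend on the learning rate. Near the threshold, the cycles are reached from rest.
- **A rate that barely depends on the learning rate.** Normalize the smoothness constant to one. With a fixed margin below the threshold and $r\lesssim(\alpha-1)^3$, the error halves every $\kappa(\alpha-1)^{-1}\operatorname{polylog}(1/r)$ iterations. For large $\kappa$, a 2D quadratic shows that this is tight up to logarithms.
- **Adaptation to unknown scales.** The relevant $\kappa$ is the condition number *after* the best diagonal rescaling. SPI does not need to know this rescaling, and its bound has no dependence on the dimension.

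## 2. Related Work

Resetting an integrator when its input changes sign goes back to Clegg [4]. Reset elements with an unstable pole, the continuous-time analogue of $\alpha>1$, have been studied in feedback with linear single-input single-output plants [5]. Here arbitrarily many such elements are coupled through a nonlinear gradient.

In optimization, O'Donoghue and Candès [6] restart the whole momentum vector using a gradient test. Moursi, Pavlovic and Vavasis [7] analyze this test in one dimension and apply it coordinate-wise to separable functions. Frictionless dynamics with restarts, corresponding to $\alpha=1$, appear in [8, 9]. Cautious optimizers [10] mask the update by a sign test but keep the buffer. The closest earlier mechanism is Rprop [11], which grows a per-coordinate step geometrically while the gradient sign persists. Rprop shrinks the step by a fixed factor at a sign change, whereas SPI restarts it from the current gradient. We know of no earlier convergence result for SPI with $\alpha>1$.

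Goujaud, Taylor and Dieuleveut [12] use cycles to limit what MOM can achieve, and cycles of MOM reached from rest appear in [13, 14]. We borrow from [12] the idea of building a cycle from shifts of one sequence. We turn such data into a function by the interpolation theorem of Taylor, Hendrickx and Glineur [15]. Our convergence proof compares iterates many steps apart, in the spirit of Zames–Falb multipliers [16, 17], and it uses the classical Rademacher–Menshov dyadic decomposition. Methods that compete with the best diagonal preconditioner are discussed in Section 4.2.

## 3. SPI-Optimizer with Momentum Above One

Section 3.1 explains where the threshold comes from, Section 3.2 states the main results, and Section 3.3 discusses their tightness and scope. The longer proofs are in the supplementary material.

For $\kappa\ge1$, let $\mathcal F_\kappa$ be the set of differentiable $f:\mathbb R^d\to\mathbb R$, with $d$ arbitrary, such that for all $\theta,\theta'$,
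$$\frac1{2\kappa}\|\theta'-\theta\|^2\le f(\theta')-f(\theta)-\langle\nabla f(\theta),\theta'-\theta\rangle\le\frac12\|\theta'-\theta\|^2. \tag{1}$$
Write $f_*=\min f$ and $g_t=\nabla f(\theta_t)$. The SPI iteration is
$$v_{t+1}^{(i)}=\alpha\Lambda_t^{(i)}v_t^{(i)}+r_i\,g_t^{(i)},\qquad \Lambda_t^{(i)}=\mathbb 1\{g_t^{(i)}v_t^{(i)}>0\},\qquad \theta_{t+1}=\theta_t-v_{t+1}. \tag{2}$$
The method of [3] has a single *learning rate $r$*, that is, $r_i\equiv r$. Unequal rates will account for diagonal rescaling. The iteration starts *from rest* if $v_0=0$. Throughout,
$$\delta=\alpha-1,\qquad D=\alpha/\delta,\qquad S_k=1+\alpha+\dots+\alpha^{k-1}.$$

### 3.1 Pre-analysis of a Single Run

The following argument is only intuition. When $r$ is tiny, the steps of a coordinate between two resets form a geometric sequence. Scale it to be $\dots,\alpha^{-2},\alpha^{-1},1$. The squared displacements over all windows of $k$ steps then add up to
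$$c_k=\sum_{j\ge1}S_{\min(j,k)}^2\,\alpha^{-2(j-1)}=D^2\Big[k-\frac{2\alpha(1-\alpha^{-k})}{\alpha^2-1}\Big]. \tag{3}$$
By smoothness, the overshoot in the last step costs at most $1/2$ in loss. Against this stands the first-order progress $P=\sum_t g_tv_{t+1}$. A window of $k$ steps moves at most $S_k$ times as far as its first step. Along a cycle, strong convexity therefore forces $S_kP\ge c_k/(2\kappa)$. Progress should beat overshoot when $\kappa$ is below roughly
$$\Gamma=\Gamma(\alpha)=\max_{k\ge1}\frac{c_k}{S_k}.$$

Lemma 7 shows that $\delta^2\Gamma\to c_*$ as $\delta\to0$. Explicitly, $c_*=u(1-u)\approx0.2162$, where $u\approx0.6838$ is the root in $(0,1)$ of $u+u^2+\log(1-u)=0$.

### 3.2 The Momentum Threshold

**Theorem 1 (convergence).** There are absolute constants $c_0,C>0$ with the following property. Let $\alpha\in(1,2]$ and $\eta\in(0,1)$, and suppose
$$\kappa\le(1-\eta)\,\Gamma/\alpha,\qquad 0<r_i\le c_0(\eta\delta)^3\quad\text{for all } i.$$
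Put $\ell=\log(1/\min_ir_i)$ and
$$\tau=\Big\lceil C\eta^{-4}\,\frac{\kappa}{\delta}\,\ell\,\big(\ell+\log^2(1/\delta)\big)\Big\rceil .$$
For every $f\in\mathcal F_\kappa$ and every $(\theta_0,v_0)$, the error $E_t=f(\theta_t)-f_*+\|v_{t+1}\|^2$ satisfies $E_t\le2^{-\lfloor t/\tau\rfloor}E_0$ for all $t\ge\tau$.

**Theorem 2 (cycles from rest).** For every $\eta>0$ there is $\delta_0>0$ with the following property. Let $0<\delta<\delta_0$ and $\kappa\ge(1+\eta)\Gamma$. For every sufficiently small learning rate $r$, there are $f\in\mathcal F_\kappa$ and $\theta_0$ such that SPI, started from rest, enters a nonconstant periodic orbit.

Up to a constant factor in $\delta$, quadratics already show the obstruction.

**Proposition 3 (quadratic cycles).** Let $\kappa>1$ and $\alpha\ge(\sqrt\kappa+1)/(\sqrt\kappa-1)$. There are arbitrarily small learning rates $r$ for which SPI has a nonconstant periodic orbit on some quadratic in $\mathcal F_\kappa$.

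Call $\alpha$ *admissible for $\kappa$* if there is $r_0>0$ such that, for all $r\in(0,r_0)$, SPI converges to the minimizer of every $f\in\mathcal F_\kappa$ from every $(\theta_0,v_0)$.

**Corollary 4 (threshold).** Fix $\epsilon\in(0,\sqrt{c_*})$. For all sufficiently large $\kappa$, every $\alpha$ with $0<\alpha-1\le(\sqrt{c_*}-\epsilon)/\sqrt\kappa$ is admissible, and no $\alpha$ with $\alpha-1\ge(\sqrt{c_*}+\epsilon)/\sqrt\kappa$ is admissible.

*Proof.* Since $\delta^2\Gamma\to c_*$, we can choose $\eta,\delta_0\in(0,1)$ such that Theorem 2 applies and, for $\delta<\delta_0$,
$$(\sqrt{c_*}-\epsilon)^2\le(1-\eta)\delta^2\Gamma/\alpha,\qquad(1+\eta)\delta^2\Gamma\le(\sqrt{c_*}+\epsilon)^2 .$$
Take $\kappa$ so large that $2/(\sqrt\kappa-1)<\delta_0$. Theorem 1 gives the first claim. The second follows from Theorem 2 if $\delta<\delta_0$, and from Proposition 3 if $\delta\ge\delta_0$. ∎

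### 3.3 Discussion

The factor $\kappa\ell/\delta$ in Theorem 1 is necessary even on a 2D quadratic. There the two coordinates take turns, as in Gauss–Seidel iteration, and each turn lasts about $\ell/\delta$ steps.

**Theorem 5 (rate lower bound).** There is an absolute constant $c_0'>0$ with the following property. Let $0<\delta\le1/30$, $\kappa\ge15$ and $0<r\le c_0'\delta^3$. There are a quadratic $f\in\mathcal F_\kappa$ on $\mathbb R^2$ and a non-optimal $\theta_0$ such that SPI from rest satisfies
$$f(\theta_t)-f_*\ \ge\ \tfrac12\exp\Big(-\frac{48\,\delta\,t}{\kappa\log(1/r)}\Big)\big(f(\theta_0)-f_*\big)\qquad\text{for all }t\ge0.$$

For large $\kappa$, an admissible momentum has $\delta=O(\kappa^{-1/2})$. So in this range of learning rates, the best dependence on $\kappa$ over admissible $\alpha>1$ is $\kappa^{3/2}$, up to logarithms.

**Scope.** The threshold is a worst-case statement. The functions in Theorem 2 and Proposition 3 depend on $r$, and so does their dimension. We do not determine the threshold in a fixed dimension, for learning rates of order one, or for noisy gradients.

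## 4. Comparisons

The comparisons below are between proved bounds. We report no experiments.

### 4.1 Comparison with Momentum at Most One

Run gradient descent, MOM or SPI with $0\le\alpha\le1$ on $\theta^2/2$, from rest at $\theta_0=1$. While the iterates stay positive, $0\le v_t\le rt$, and hence $\theta_t\ge1-rt^2$. Halving the distance takes at least $(2r)^{-1/2}$ steps. By Theorem 1, a fixed momentum slightly above one reduces this to $O(\log^2(1/r))$ as $r\to0$.

### 4.2 Comparison with the State of the Art

On a badly scaled problem, a rate that is safe for the steepest coordinate is far too small for the others. Theorem 1 makes this nearly harmless.

**Corollary 6.** Suppose $f$ satisfies (1) in the norm $(\sum_iL_i(\theta^{(i)})^2)^{1/2}$ for some unknown $L_i>0$. Run SPI from rest with
$$\alpha=1+\frac1{3\sqrt\kappa},\qquad 0<r\le\frac{c\,\kappa^{-3/2}}{L_{\max}},$$
where $c>0$ is a small absolute constant. Put $\ell=\log(1/(rL_{\min}))$. For $\varepsilon\in(0,1/2)$, we have $f(\theta_t)-f_*\le\varepsilon(f(\theta_0)-f_*)$ after
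$$O\big(\kappa^{3/2}\,\ell\,(\ell+\log^2\kappa)\,\log(1/\varepsilon)\big)$$
iterations, in every dimension.

*Proof.* In the variables $\sqrt{L_i}\,\theta^{(i)}$, the function lies in $\mathcal F_\kappa$ and the iteration is (2) with $r_i=rL_i$. Lemma 7(a) gives $\Gamma/\alpha\ge1/(5\delta^2)=9\kappa/5$, so Theorem 1 applies with $\eta=4/9$. From rest, $E_0\le3(f(\theta_0)-f_*)$. ∎

Multidimensional backtracking [18] contracts the error by $1-1/(\sqrt{2d}\,\kappa)$ per accepted step, and its bound on rejected steps is linear in $d$ up to logarithms. A bound tabulated in [19, Table 37], based on secant estimates of the diagonal, is linear in $\kappa$ with an additive term of order $d$. Nesterov's method without rescaling pays $\sqrt{\kappa L_{\max}/L_{\min}}$. For quadratics, randomized algorithms can compute a near-optimal diagonal preconditioner [20].

Corollary 6 is deterministic and holds beyond quadratics. With the largest permitted $r$, it is both free of $d$ and polylogarithmic in $L_{\max}/L_{\min}$. It therefore improves on the three general bounds above for high-dimensional, badly scaled problems with moderate $\kappa$. Its dependence on $\kappa$ is worse than theirs, and it needs upper bounds on $\kappa$ and $L_{\max}$. Looseness in the second bound enters only through $\ell$.

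## 5. Conclusion

Integral separation lets momentum exceed one. With exact gradients and small learning rates, the worst-case room above one on $\mathcal F_\kappa$ is $(\sqrt{c_*}+o(1))/\sqrt\kappa$, where $\sqrt{c_*}\approx0.465$. Within that room, SPI depends only polylogarithmically on its learning rate and on the scaling of the coordinates. The sharp constant for quadratics remains open: our results place it between $\sqrt{c_*}$ and $2$.

---

# Supplementary Material

Auxiliary notation is local to each proof.

## S1. The 2D Example: Proof of Theorem 5

Let $\rho=(\kappa-1)/(\kappa+1)\ge7/8$, and take
$$f(\theta)=\frac{(\theta^{(1)})^2+(\theta^{(2)})^2-2\rho\,\theta^{(1)}\theta^{(2)}}{2(1+\rho)},\qquad\theta_0=(1,\rho).$$
Absorb the factor $1/(1+\rho)$ into $r$. This only increases $\ell=\log(1/r)$, so it suffices to prove the bound with the new $r$. Now $g^{(1)}=\theta^{(1)}-\rho\theta^{(2)}$, and symmetrically for $g^{(2)}$. Put $\bar n=\lceil4\ell/\delta\rceil+1$. For small $c_0'$,
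$$r\bar nD\le\tfrac1{100},\qquad\sqrt r\le\tfrac{\delta}{100},\qquad6\sqrt r\,\bar n\le1 .$$

Say that a *phase* starts at a time, relabelled $0$, if the coordinates can be named $a$ and $p$ so that
$$\gamma:=g_0^a>0,\qquad-\gamma/10\le g_0^p\le0,\qquad v_1^p=rg_0^p,\qquad r\gamma\le v_1^a\le\sqrt r\,\gamma .$$
A phase starts at the initial time. It ends at the first $n\ge1$ with $g_n^a\le0$. Write $u_t=v_t^a$ and $U_t=u_1+\dots+u_t$. For $1\le t<n$ we have $u_{t+1}=\alpha u_t+rg_t^a$, so $U_t\le Du_t$ for $t\le n$.

**Coordinate $p$ moves little.** We claim that for $1\le t\le\min(n,\bar n)$,
$$|v_t^p|\le\big(\tfrac1{10}+2rD(t-1)\big)u_t\le u_t/8 .$$
This holds at $t=1$. If it holds up to $t$, then
$$\gamma-\tfrac98U_t\le g_t^a\le\gamma-\tfrac78U_t,\qquad\tfrac34U_t\le g_t^p-g_0^p\le\tfrac98U_t . \tag{4}$$
Thus $|g_t^p|\le g_t^a/10+2Du_t$, and $|v_{t+1}^p|\le\alpha|v_t^p|+r|g_t^p|$ gives the claim at $t+1$. Moreover $n\le\bar n$. Otherwise $U_{\bar n}\ge r\gamma\alpha^{\bar n-1}\ge\gamma/r$, and (4) would give $g^a_{\bar n}<0$.

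**A new phase starts at $n$.** By (4), $U_{n-1}\le8\gamma/7$ and $U_n\ge8\gamma/9$. Hence
$$u_n\le u_1+\delta U_{n-1}+rn\gamma\le1.2\,\delta\gamma\le\gamma/25,\qquad U_n\le1.2\,\gamma .$$
It follows that $\gamma':=g_n^p\ge\gamma/2$ and $0\ge g_n^a\ge-\frac98u_n\ge-\gamma'/10$. Coordinate $a$ resets, so $v_{n+1}^a=rg_n^a$.

For $1\le t\le n$, positive parts satisfy $(v_{t+1}^p)_+\le\alpha(v_t^p)_++2rDu_t$, and $(v_1^p)_+=0$. Since $\alpha^{n-t}u_t\le u_n$,
$$r\gamma'\le v_{n+1}^p\le2rnDu_n\le6rn\gamma'\le\sqrt r\,\gamma' .$$
So a phase starts at time $n$ with the roles exchanged.

**Phases are long and gain little.** We have $u_n\le\alpha^{n-1}(u_1+rn\gamma)\le2\sqrt r\,\gamma\,\alpha^{n-1}$. Together with $Du_n\ge8\gamma/9$, this gives $\alpha^n\ge4\delta/(9\sqrt r)\ge r^{-1/6}$. Therefore $n\ge\ell/(6\delta)$.

At the start of a phase, $s=\theta^{(1)}+\theta^{(2)}=(g^a+g^p)/(1-\rho)\ge0.9\gamma/(1-\rho)$. During the phase, $s$ drops by at most $\frac98U_n\le1.35\gamma$, which is at most a fraction $3/\kappa$ of its starting value. In the original time, therefore,
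$$s_t\ge s_0(1-3/\kappa)^{1+6\delta t/\ell}.$$
Finally, $f_*=0$, $f(\theta_t)\ge s_t^2/(4\kappa)$, and $s_0^2/(4\kappa)=\frac{1+\rho}2f(\theta_0)$. The theorem follows from $\frac{15}{16}(\frac45)^2\ge\frac12$ and $1-3/\kappa\ge e^{-4/\kappa}$. ∎

## S2. Convergence Proof

### S2.1 The Constant $\Gamma$

The series in (3) equals $D^2\big[\sum_{j=1}^k(1-\alpha^{-j})^2+(1-\alpha^{-k})^2/(\alpha^2-1)\big]$. Expanding the squares gives the closed form. In particular $c_k\le D^2k$, so the maximum defining $\Gamma$ is attained. Also, $\sqrt{c_k}$ is the Euclidean norm of a sum of $k$ shifts of one geometric sequence, so $c_k\le k^2c_1\le k^2D$.

**Lemma 7.** Let $\alpha\in(1,2]$.

(a) $\Gamma\ge D^2/5$.

(b) Any maximizing $k$ satisfies $S_k\le45/\delta$ and $k/(\alpha S_k)\le10/11$.

(c) $\delta^2\Gamma\to c_*$ as $\delta\to0$.

*Proof.* Put $s=k\log\alpha$, $h=2\alpha/(\alpha+1)$ and $\varphi(s)=(s-1+e^{-s})/(e^s-1)$. By (3),
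$$\frac{c_k}{D^2S_k}=\frac{s\,\delta/\log\alpha-h(1-e^{-s})}{e^s-1}. \tag{5}$$
This equals $\varphi(s)+O(\delta)$ uniformly in $s>0$. The mesh $\log\alpha$ tends to zero, which proves (c).

Since $\delta/\log\alpha\ge\sqrt\alpha\ge h\ge1$, the right side of (5) is at least $\varphi(s)$. The function $5(s-1+e^{-s})-(e^s-1)$ is concave on $[0.9,1.6]$ and positive at both ends, so $\varphi\ge1/5$ there. As $\log\alpha<0.7$, some $k$ has $s$ in this interval. This proves (a).

For a maximizer, (a) gives $S_k=c_k/\Gamma\le5k$ and $D^2/5\le c_k/S_k\le kD$. We also have $S_k\ge k(1+\delta(k-1)/2)$. The first inequality then yields $k\le9/\delta$, and so $S_k\le45/\delta$. The second yields $k\delta\ge1/5$, and so $\alpha S_k/k\ge1+\delta(k+1)/2\ge11/10$. ∎

### S2.2 Proof of Theorem 1

Assume $f_*=0$ and write $f_t=f(\theta_t)$. The letter $C$ denotes absolute constants that do not depend on $c_0$, and we take $c_0\le1/e$. We use the standard consequences of (1) that $2f/\kappa\le\|\nabla f\|^2\le2f$ and
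$$f(\theta')-f(\theta)-\langle\nabla f(\theta),\theta'-\theta\rangle\ge\tfrac12\|\nabla f(\theta')-\nabla f(\theta)\|^2 . \tag{6}$$
By (2), $v_{t+1}^{(i)}$ always has the same sign as $g_t^{(i)}$.

Fix $T\ge1$. For each coordinate $i$, cut $\{1,\dots,T\}$ after every $t$ with $\Lambda_t^{(i)}=0$, and call the resulting intervals *runs*. Dropping the superscript, a run $[a,n]$ satisfies
$$|v_{u+1}|=\alpha|v_u|+r_i|g_u|\quad(a\le u<n),\qquad|v_a|=r_i|g_{a-1}|\quad\text{if }a>1. \tag{7}$$
Let $R$ be the sum of the squared final steps $(v_n^{(i)})^2$ over all runs of all coordinates. By (7),
$$\|v_T\|^2\le R,\qquad\sum_{t=1}^T\|v_t\|^2\le c_1R\le2R/\delta. \tag{8}$$
Define also
$$p_t=\langle g_t,v_{t+1}\rangle\ge0,\qquad P=\sum_{t=0}^{T-1}p_t,\qquad G_i=\sum_{t=0}^T(g_t^{(i)})^2,\qquad Z=\frac1\delta\sum_ir_iG_i .$$

**Step 1: the cost of overshoot.** For $1\le t\le T$, let $\rho_t^{(i)}=(1-\Lambda_t^{(i)})v_t^{(i)}$. If $\rho_t^{(i)}\ne0$, then $g_t^{(i)}g_{t-1}^{(i)}\le0$, so $|g_t^{(i)}|\le|g_t^{(i)}-g_{t-1}^{(i)}|$. Hence
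$$-\langle g_t,\rho_t\rangle\le\tfrac12\|g_t-g_{t-1}\|^2+\tfrac12\|\rho_t\|^2 .$$
By (2), $\alpha\langle g_t,v_t-\rho_t\rangle=p_t-\sum_ir_i(g_t^{(i)})^2$. With (6), these give
$$f_t-f_{t-1}\le-\langle g_t,v_t\rangle-\tfrac12\|g_t-g_{t-1}\|^2\le-\frac{p_t}\alpha+\sum_ir_i(g_t^{(i)})^2+\tfrac12\|\rho_t\|^2 .$$
Sum over $t$. Since $\sum_t\|\rho_t\|^2\le R$ and $f_0,p_0\le E_0$,
$$f_T+P/\alpha\le2E_0+R/2+Z. \tag{9}$$

**Step 2: looking $j$ steps ahead.** In Steps 2–4, set $(\theta_t,g_t,f_t)=(\theta_T,g_T,f_T)$ for $t>T$. For a lag $j\ge1$ and $0\le t<T$, put
$$y_t=\theta_t-\theta_{t+j},\qquad z_t^{(i)}=S_{\min(j,\,n-t)}\,v_{t+1}^{(i)},$$
where $n$ ends the run of coordinate $i$ that contains $t+1$.

Unroll (2) from time $t+1$. For $t+1\le u\le T$, the coefficient of $v_{t+1}^{(i)}$ in $v_u^{(i)}$ is $\alpha^{u-t-1}\mathbb 1\{u\le n\}$. For $t<w<u$, the coefficient of $g_w^{(i)}$ lies in $[0,r_i\alpha^{u-1-w}]$. Summing over $u$,
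$$|y_t^{(i)}-z_t^{(i)}|\le r_i\sum_{m=1}^{j-1}S_{j-m}\,|g_{t+m}^{(i)}|\,\mathbb 1\{t+m\le T\}.$$
We have $\sum_{m=1}^{j-1}S_m=(S_j-j)/\delta$. Writing $\|\cdot\|_2$ for the Euclidean norm over time, Young's convolution inequality gives
$$\|y^{(i)}-z^{(i)}\|_2\le r_i(S_j/\delta)\sqrt{G_i}. \tag{10}$$

Each product $g_t^{(i)}v_{t+1}^{(i)}$ is nonnegative, so $\langle g_t,z_t\rangle\le S_jp_t$. With (10) and Cauchy–Schwarz, $\sum_t\langle g_t,y_t\rangle\le S_j(P+Z)$. Also $\sum_{t<T}(f_{t+j}-f_t)\le jf_T$. Apply (1) and (6) to the pairs $(\theta,\theta')=(\theta_t,\theta_{t+j})$ and sum:
$$\max\Big\{\frac1{2\kappa}\sum_t\|y_t\|^2,\ \frac12\sum_t\|g_{t+j}-g_t\|^2\Big\}\le S_j(P+Z)+jf_T. \tag{11}$$

**Step 3: progress pays for overshoot.** Take $j=k$, a maximizer in the definition of $\Gamma$. For a run $[a,n]$ of coordinate $i$ and every integer $u\le n$, possibly negative, (7) gives
$$\alpha^{u-n}|v_n|\le|v_u|\,\mathbb 1\{u\ge a\}+\alpha^{u-1}|v_1|\,\mathbb 1\{a=1,\ u<1\}+r_i\sum_{w=\max(u,a-1)}^{n-1}\alpha^{u-w-1}|g_w| .$$
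Multiply by $S_{\min(k,n-u+1)}\le S_k$, and take the Euclidean norm over $u$, runs and coordinates. By (3), the left side becomes $\sqrt{c_kR}$. The three terms on the right contribute as follows.

- The first gives $\|z\|_2$.
- The second gives at most $S_k\|v_1\|/\sqrt\delta$.
- The third gives at most $(S_k/\delta)(\sum_ir_i^2G_i)^{1/2}\le S_k\sqrt{Z/\delta}$. Here we use Young's inequality and the fact that the intervals $[a-1,n-1]$ of one coordinate are disjoint.

By (10), $\|z\|_2\le\|y\|_2+S_k\sqrt{Z/\delta}$. Lemma 7 gives $S_k^2/(\delta c_k)=S_k/(\delta\Gamma)\le225$. Therefore
$$\sqrt R\le\|y\|_2/\sqrt{c_k}+15\big(\|v_1\|+2\sqrt Z\big).$$
By (11), Lemma 7(b) and the assumption on $\kappa$,
$$\frac{\|y\|_2^2}{2c_k}\le\frac\kappa\Gamma\Big(P+Z+\frac k{S_k}f_T\Big)\le(1-\eta)\Big(\frac P\alpha+Z+\frac{10}{11}f_T\Big).$$
Use $(x+x')^2\le x^2/(1-\eta/2)+2x'^2/\eta$ and $1-\eta\le(1-\eta/2)^2$ to get
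$$\frac R2\le\Big(1-\frac\eta2\Big)\frac P\alpha+\frac{10}{11}f_T+\frac C\eta(E_0+Z).$$
Inserting this into (9) bounds $f_T/11+\eta P/(2\alpha)$ by $C\eta^{-1}(E_0+Z)$. Consequently
$$Y:=f_T+P+R+Z\le C\eta^{-2}(E_0+Z). \tag{12}$$

**Step 4: bounding the gradients.** The idea is that a gradient coordinate either changes sign soon or builds up a large step.

Let $J=2^q$ be the largest power of two not exceeding $1/\delta$, and put $\Delta_i(j)=\sum_{t\ge0}(g_{t+j}^{(i)}-g_t^{(i)})^2$. For $j\le J$ we have $S_j\le3j$, so (11) gives
$$\sum_i\Delta_i(j)/j\le6Y. \tag{13}$$
Put $\ell_i=\log(1/r_i)$, $N_i=\lceil4\ell_i\rceil+1$ and $W_i=N_iJ$. Since $\alpha^J\ge e^{1/4}$, we have $r_i\alpha^{W_i-1}\ge1$.

Fix $i$, drop it from the notation, and let $M_t=\max_{0\le j\le W}|g_{t+j}-g_t|$. Each $t\in[0,T]$ falls into one of three cases.

- If $t+W\le T$ and $g_t,\dots,g_{t+W-1}$ share a strict sign, then $|g_t|\le r_i\alpha^{W-1}|g_t|\le|v_{t+W}|$.
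- If $t+W\le T$ and they do not, then $|g_t|\le M_t$.
- If $t+W>T$, then $|g_t|\le M_t+|g_T|$. There are at most $W$ such $t$.

Hence
$$G_i\le2\|M\|_2^2+\sum_{t=1}^T(v_t^{(i)})^2+2W_i(g_T^{(i)})^2. \tag{14}$$

Split $[0,j]$ into blocks of length $J$, followed by at most one aligned block of each length $2^h<J$. This gives
$$M_t\le\sum_{b=0}^{N-1}|g_{t+(b+1)J}-g_{t+bJ}|+\sum_{h=0}^{q-1}\Big(\sum_{b=0}^{W/2^h-1}|g_{t+(b+1)2^h}-g_{t+b2^h}|^2\Big)^{1/2}.$$
Take norms over $t$ and apply Cauchy–Schwarz:
$$\|M\|_2^2\le2W_i\Big[N_i\frac{\Delta_i(J)}J+q\sum_{h<q}\frac{\Delta_i(2^h)}{2^h}\Big].$$
Let $Q_i=W_i(N_i+q^2)$, and note that $Q_i\ge1/(2\delta)$. Combine the last display with (8), (13), (14) and $\|g_T\|^2\le2f_T$. For all weights $\omega_i\ge0$,
$$\sum_i\omega_iG_i\le C\max_i(\omega_iQ_i)\,Y. \tag{15}$$

**Step 5: conclusion.** We have $Q_i\le C\ell_i(\ell_i+\log^2(1/\delta))/\delta\le C\ell_i^3/\delta$. Thus
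$$r_iQ_i/\delta\le Cr_i^{2/3}/\delta^2\le Cc_0^{2/3}\eta^2 .$$
With $\omega_i=r_i/\delta$, (12) and (15) give $Z\le Cc_0^{2/3}(E_0+Z)$. For small $c_0$ this means $Z\le E_0$, and so $Y\le C\eta^{-2}E_0$.

Now use (15) with $\omega_i=1$, together with (8) and $f_t\le\kappa\|g_t\|^2/2$. Since $T$ was arbitrary, the true trajectory satisfies
$$\sup_tE_t\le C\eta^{-2}E_0,\qquad\sum_{t\ge0}E_t\le C\eta^{-2}\kappa\,\max_iQ_i\;E_0 .$$
The initial state was arbitrary too, so $E_t\le C\eta^{-2}E_s$ for all $s\le t$. Summing over $s$ gives $tE_t\le C\eta^{-4}\kappa\max_iQ_i\,E_0$. The error therefore halves over any stretch of at least $\tau$ iterations. Splitting $[0,t]$ into $\lfloor t/\tau\rfloor$ such stretches finishes the proof. ∎

## S3. Construction of Cycles

### S3.1 Proof of Theorem 2

We use the following interpolation theorem [15, Theorem 4]. Let $0<\mu<1$. A finite set of triples $(\theta,g,\phi)$ consists of points, gradients and values of some function in $\mathcal F_{1/\mu}$ if and only if every ordered pair of triples satisfies
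$$2(1-\mu)\big[\phi'-\phi-\langle g,\theta'-\theta\rangle\big]\ge\|g'-g\|^2+\mu\|\theta'-\theta\|^2-2\mu\langle g'-g,\theta'-\theta\rangle. \tag{16}$$

Fix $b\in(0,1)$ with $b^{-2}<1+\eta$. Let $m$ be the least integer with $\alpha^m\ge5$, and set
$$\mu=b^2/\Gamma\le5/D^2,\qquad B=\frac{b\,\alpha^m}{2D}\le5\delta,\qquad q=1-\sqrt\delta .$$
For scalar sequences $x,g$ and an integer lag $k$, define
$$I(k)=\sum_tg_t(x_t-x_{t+k}),\qquad X(k)=\sum_t(x_t-x_{t+k})^2,\qquad G(k)=\sum_t(g_t-g_{t+k})^2,$$
and let $\Phi=2(1-\mu)I-\mu X-G$.

**Step 1: one infinite run.** For $t\in\mathbb Z$, let
$$\bar x_t=D(1-\alpha^t)_+,\qquad\bar g_t=\begin{cases}B,&t<-m,\\0,&-m\le t<0,\\-B-bq^t,&t\ge0.\end{cases}$$
The steps $\bar x_{t-1}-\bar x_t$ equal $\alpha^t$ for $t\le0$ and vanish afterwards. Bars will mark the sums above, taken over $\mathbb Z$ for these sequences. In particular $\bar X(\pm k)=c_k$. For $k\ge1$, put $K_k=\max(k,c_k/\Gamma)$. We claim that
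$$\bar I(\pm k)\ge\tfrac b2K_k. \tag{17}$$

For positive lags,
$$\bar I(k)-\bar I(k-1)=B\sum_{u\le\min(k-m-1,\,0)}\alpha^u=\tfrac b2\,\alpha^{\min(k-1,m)} .$$
Thus $\bar I(k)\ge\frac b2k$. For $k\le m$ we get $\bar I(k)=\frac b2S_k\ge\frac b2c_k/\Gamma$. This last bound persists for $k>m$, because $c_k-c_{k-1}\le D^2\le5\Gamma\le\alpha^m\Gamma$.

For negative lags, let $\sigma_k=(1-\alpha^{-k})/\delta\le k$. The terms with $t<-m$ contribute $-\frac b2\sigma_k$ to $\bar I(-k)$. The terms with $t\ge0$ contribute at least
$$b\,\bar x_{-k}+B\sum_{j=1}^k\bar x_{-j}=b\alpha\sigma_k+\tfrac b2\alpha^m(k-\sigma_k).$$
So $\bar I(-k)\ge\frac b2[\sigma_k+5(k-\sigma_k)]$. By (3), $c_k\le D^2(k-\sigma_k)\le5\Gamma(k-\sigma_k)$. This proves (17).

Next we bound $\bar G$. The piecewise constant part of $\bar g$ has total variation $2B$, so its lag-$k$ difference has squared norm at most $4B^2k$. For the geometric part, the squared norm is $2b^2(1-q^k)/(1-q^2)$. Hence, as $\delta\to0$ and uniformly in $k$,
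$$\sqrt{\bar G(\pm k)}\le(b+o(1))\sqrt{\min(k,\delta^{-1/2})}+10\,\delta\sqrt k .$$
There are two ranges of lags.

- If $k\le\delta^{-3/4}$, then $\bar G\le(b^2+o(1))k$ and $\mu c_k\le5k^2/D=o(1)\,k$.
- If $k>\delta^{-3/4}$, then $\bar G=o(1)\,k$ and $\mu c_k\le b^2K_k$.

In both ranges, $\mu\bar X+\bar G\le(b^2+o(1))K_k$. Together with (17), all small $\delta$ satisfy
$$\bar\Phi(k)\ge\tfrac12(b-b^2)\,|k|\qquad(k\in\mathbb Z). \tag{18}$$
Choose $\delta_0$ so that (18), $D>30$ and $\alpha^2/b^2\le1+\eta$ hold for $\delta<\delta_0$. From now on $\delta$ is fixed, and implied constants may depend on $\delta$ and $b$.

**Step 2: a periodic scalar trajectory.** Call a sequence *antiperiodic* if shifting it by $n$ changes its sign. For large $n$, define antiperiodic sequences $g$ and $v$ by
$$g_t=B\,\mathbb 1\{t<-m\}+bq^{t+n},\qquad v_{t+1}=\hat r_n\sum_{j=-n}^t\alpha^{t-j}g_j\qquad(-n\le t<0),$$
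where $\hat r_n$ is chosen so that $v_0=1$. Then $\hat r_n\alpha^n$ tends to a positive limit. The displayed values are all positive, and $v_{-n}=-1$. So $(g,v)$ obeys the velocity rule in (2) with rate $\hat r_n$, with resets exactly at the multiples of $n$. Let $x$ be the antiperiodic solution of $x_{t+1}=x_t-v_{t+1}$, which has $x_0=-\frac12\sum_{u=-n+1}^0v_u$.

For $-n<t\le0$, we have $\alpha^t-v_t=\hat r_n\sum_{j=t}^{-1}\alpha^{t-1-j}g_j=O(\alpha^{-n})$. Hence
$$x_t=D/2-D\alpha^t+O(n\alpha^{-n})\qquad(-n\le t\le0).$$
Let $I_n$ and $\Phi_n$ denote the sums over any $n$ consecutive times. They are $2n$-periodic in $k$. We show that $\Phi_n\ge0$ for large $n$.

First fix $k$. On $|t|\le n/2+|k|+1$, the pair $(x_t+D/2,\,g_t)$ differs from $(\bar x_t,\bar g_t)$ by an amount exponentially small in $n$. So $\Phi_n(k)\to\bar\Phi(k)$.

For long lags, let $s_t$ be the antiperiodic sequence equal to $1$ on $[-n,0)$. The sequences $x-\frac D2s$ and $g-Bs$ have absolute sums $O(1)$ over a period. For $|k|\le n$, exactly $|k|$ of any $n$ consecutive times have $s_t\ne s_{t+k}$. Therefore, uniformly in $n$ and $|k|\le n$,
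$$\Phi_n(k)=\beta|k|+O(1),\qquad\beta=2(1-\mu)BD-\mu D^2-4B^2 .$$
Letting $n\to\infty$ gives the same expansion for $\bar\Phi$, so (18) forces $\beta>0$. Thus $\Phi_n(k)>0$ for $k_0\le|k|\le n$, with $k_0$ independent of $n$. The finitely many lags $0<|k|<k_0$ are covered by convergence to $\bar\Phi$, and $\Phi_n(0)=0$. So $\Phi_n\ge0$ for large $n$, and then also $I_n\ge0$.

**Step 3: a cycle in $\mathbb R^n$.** Let $\mathbf x_t=(x_{t+1},\dots,x_{t+n})$, and define $\mathbf g_t$ and $\mathbf v_t$ in the same way. These vectors satisfy (2). For the triples $(\mathbf x_t,\mathbf g_t,0)$ at times $t$ and $t+k$, condition (16) reads
$$\Phi_n(k)+2\mu\big(I_n(k)+I_n(-k)\big)\ge0,$$
which holds by Step 2.

**Step 4: reaching the cycle from rest.** We add one coordinate that acts as a clock. Run SPI with rate $r=\hat r_n<1$ on $\lambda w^2/2$, from rest at $w_0=1$. Let $\nu(\lambda)$ be the first time with $w_t\le0$. Up to that time, $w_t$ is strictly decreasing in $t$, is given by a polynomial in $\lambda$, and satisfies
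$$r\lambda S_t\le1-w_t\le r\lambda DS_t .$$
For $\nu=\nu(1/2)\ge2$, the lower bound gives $rS_\nu\le3rS_{\nu-1}<6$. The upper bound then gives $\nu(1/(6D))>\nu(1/2)$. But $\nu(\cdot)$ is locally constant at every $\lambda$ with $w_{\nu(\lambda)}<0$. So some $\lambda\in[1/(6D),1/2]\subset(\mu,1)$ has $w_{\nu(\lambda)}=0$ exactly. Fix this $\lambda$ and write $\nu=\nu(\lambda)$. By (2), the clock stays at $0$ from time $\nu$ on.

In $\mathbb R^{n+1}$, take the cycle triples $((\mathbf x_t,0),(\mathbf g_t,0),0)$. For a large $M$ and each $0\le t<\nu$, add the triple
$$\Big((\mathbf x_0+\mathbf v_0,\ Mw_t),\quad\big(\mathbb 1\{t=\nu-1\}\,\mathbf v_0/r,\ \lambda Mw_t\big),\quad\tfrac12\lambda M^2w_t^2\Big).$$
Any two distinct triples, at least one of them new, have different clock values $Mw\ne Mw'$. For such a pair, the left side of (16) minus the right side equals
$$M^2(\lambda-\mu)(1-\lambda)(w-w')^2$$
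plus a term independent of $M$. So for large $M$, all the data are interpolated by some $f\in\mathcal F_{1/\mu}$. Started from rest at $(\mathbf x_0+\mathbf v_0,M)$, SPI visits the new points in order. At time $\nu$ its first $n$ coordinates have position $\mathbf x_0$ and velocity $\mathbf v_0$, and it follows the cycle from then on.

**Step 5: every small learning rate.** Since $\hat r_{n-1}/\hat r_n\to\alpha$, every small $r$ lies in $[\hat r_n,\alpha^2\hat r_n]$ for some large $n$. SPI with rate $r$ on $(\hat r_n/r)f$ has the same trajectory as above. This function lies in $\mathcal F_{\alpha^2/\mu}\subset\mathcal F_\kappa$. ∎

### S3.2 Proof of Proposition 3

Identify $\mathbb R^n$ with the sequences satisfying $x_{t+n}=-x_t$, and define the symmetric operator
$$(Hx)_t=(1+\alpha^2)x_t-\alpha x_{t-1}-\alpha x_{t+1}.$$
Its spectrum lies in $[(\alpha-1)^2,(\alpha+1)^2]$. So $\frac12\langle x,Hx\rangle/(\alpha+1)^2$ belongs to $\mathcal F_\kappa$, and we absorb the normalizing factor into $r$. Since $H$ commutes with shifts, it suffices to find $x\ne0$ such that $g=Hx$ and $v_t=x_{t-1}-x_t$ obey the scalar rule (2). The shifts of $x$ then form the orbit.

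For small $r\ge0$, let $\lambda=(1-r)/(1-\alpha r)$. Let $w$ be antiperiodic with $w_t=-\lambda^{t-1}$ for $1\le t\le n$, and set $x_t=-\sum_{j\ge1}\alpha^{-j}w_{t+j}$. Then $w_t=x_t-\alpha x_{t-1}$, and therefore
$$g_t=w_t-\alpha w_{t+1},\qquad v_{t+1}-\alpha v_t=w_t-w_{t+1}.$$
For $1\le t<n$, this gives $g_t=\lambda^{t-1}(\alpha\lambda-1)>0$ and $v_{t+1}=\alpha v_t+rg_t$. Also $g_0=\lambda^{n-1}+\alpha>0$.

It remains to arrange that $v_1=rg_0$. We have
$$v_1=1-\delta x_0=1-\frac\delta{1+\alpha^{-n}}\sum_{j=1}^n\alpha^{-j}\lambda^{j-1}.$$
Fix any $r'>0$ small enough that $\lambda\in(1,\alpha)$. At $r=r'$, we have $v_1\to1-\delta/(\alpha-\lambda)<0$ as $n\to\infty$, so we may fix $n$ with $v_1<0<r'g_0$. At $r=0$, we have $v_1=2/(\alpha^n+1)>0$. By continuity, $v_1=rg_0$ for some $r\in(0,r')$.

For this $r$, the steps $v_1,\dots,v_n$ are positive and $v_0=-v_n<0$. So (2) resets at time $0$ and keeps the momentum at times $1,\dots,n-1$, as required. Antiperiodicity covers all other times. ∎
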